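\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{One Widget for the Game on the Sperner Triangle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a simpler proof of Burke and Teng's theorem that deciding the winner of their Sperner Triangle game, also known as Atropos, is $PSPACE$-complete. The reduction starts directly from quantified boolean formulas and has three convenient features. First, it uses one widget, a tile with a sign on each side, whose analysis comes down to three circles. Second, the tiles sit in a fixed grid, so nothing has to be fitted together or adjusted for parity. Third, the state it builds is easily reached by legal play from an initial board, as the original theorem requires.
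\end{abstract}

\section{Introduction}

A hardness proof for a board game usually has a simple plan and a long list of parts. Most of the effort goes into checking each part against every way the players might misuse it, and into fitting the parts on the board.

The game \emph{Sperner} is a good example. Burke and Teng \cite{BT07} built it on Sperner's Lemma \cite{Sperner}, proved it $PSPACE$-complete, and later renamed it Atropos \cite{BT08}. The reduction in \cite{BT07} uses ten widgets: two paths, a switch between them, two turns, a variable, a splitter, a joiner, a crossover and a parity switch. Yang and Zhang \cite{YZ} proved the analogous theorem for the variant where a move may lie within a fixed distance $k\ge 2$ of the previous one. They use path, start, switch, merge and check gadgets, and assemble a crossover from these.

We prove the theorem of Burke and Teng with a single widget. Name the colors $+$, $-$ and $0$. In a corridor with walls colored $0$, the colors $+$ and $-$ cannot follow one another. So either player, acting alone, can carry a sign through an intersection by repeating it. A small \emph{valve} on a branch of the intersection gives its sign to incoming play and stops outgoing play of the opposite sign. Depending on the signs of its valves, one intersection then serves as a path, turn, splitter, joiner, crossover or test.

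Several ideas are borrowed. The plan of choosing an assignment, a clause and a literal comes from the reductions to Geography of Schaefer \cite{Schaefer} and of Lichtenstein and Sipser \cite{LS}, who also used crossings that are traversed at most once. Closing a branch by forced colors is the idea behind the joiner and crossover of \cite{BT07}. That paper also supplies our vocabulary and the idea of reaching a state by jumping from surrounded circles. As in Geography and in \cite{YZ}, a variable has two routes and is tested by running into the one that was used. The new parts are the tile, the strategy of repeating a sign, and the explicit layout. The only result we use without proof is the $PSPACE$-hardness of \texttt{TQBF}.

\section{Playing on the Sperner Triangle}

\subsection{The Board and the Rules}

The board is a triangular piece of the triangular lattice, whose nodes are called \emph{circles}. On an initial board the boundary is colored, with a different pair of colors alternating along each side, and all other circles are uncolored. Our construction never touches the boundary. Two players, the \emph{hero} and the \emph{adversary}, alternate moves.

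\begin{itemize}
\item[1.] A move gives one of three colors to an uncolored circle.
\item[2.] That circle must be adjacent to the circle colored last, if the latter has an uncolored neighbor. Otherwise, and on the opening move, the player may \emph{jump} to any uncolored circle.
\item[3.] Three mutually adjacent circles with three different colors form a \emph{bad} triangle. Whoever completes one loses.
\end{itemize}

\subsection{Safe Colors}

We write the colors as $+$, $-$ and $0$, and negate them in the usual way. A \emph{pair} at a circle consists of the colors of two of its neighbors that are adjacent and both colored. A color is \emph{safe} at a circle if playing it makes no bad triangle, that is, if the other two colors do not occur as a pair there. A circle with no safe color is \emph{doomed}.

\section{On the Complexity of the Game}

As in \cite{BT07}, a \emph{legal state} is a board that can be reached by play from an initial board, with the last move, if any, marked.

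\begin{quote}
\texttt{SPERNER}: Does the player to move in a given legal state have a winning strategy?
\end{quote}

\begin{theorem}[Main; Burke and Teng]\label{thm:main}
\texttt{SPERNER} is $PSPACE$-complete.
\end{theorem}

\subsection{Membership in $PSPACE$}

\begin{lemma}\label{lem:member}
\texttt{SPERNER} can be decided in polynomial space.
\end{lemma}

\begin{proof}
No play has more moves than the board has circles, so a depth-first search of the game tree takes polynomial space. The same search, run from the initial board, tests whether the input is legal.
\end{proof}

\subsection{Outline of the Reduction}

We describe the flow of play by a token moving through a maze. A \emph{maze} gives a label $+$, $-$ or $0$ to each of the four sides of each cell $(a,b)\in\mathbb{Z}^2$. Neighboring cells label their common side separately. The column number $a$ grows to the east and the row number $b$ to the north. The hero \emph{owns} the cells with $a+b$ odd, and the adversary owns the rest. A cell is \emph{plain} if its east and west sides are labeled $+$ and its north and south sides are labeled $-$.

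The token starts in a designated plain cell of the adversary, as though it had just entered from the east. The maze game has one rule.

\begin{quote}
When the token enters a cell through a side labeled $\sigma$, the owner must move it out through a different side labeled $\sigma$ or $0$. The owner loses if there is no such side, or if the token has been in this cell before.
\end{quote}

In particular, the token goes straight across a plain cell.

\begin{definition}
A maze is \emph{tame} in a finite rectangle $R$ of cells if, in every play,
\begin{itemize}
\item[(T1)] the token stays in $R$ and never enters a cell through a side that this cell labels $0$;
\item[(T2)] if the token enters a cell twice, then the cell is plain and the second entry is at right angles to the first.
\end{itemize}
\end{definition}

The game on a tame maze is finite, so one player has a winning strategy. Section~\ref{sec:widget} turns a tame maze into a legal state with the same winner. Section~\ref{sec:together} writes down a tame maze for each formula.

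\section{The Reduction Widget}\label{sec:widget}

\subsection{The Tile}

Replace each cell of the maze by the $11\times 11$ rhombus of Figure~\ref{fig:tile}. These tiles cover the lattice side to side, without overlap.

\begin{figure}[ht]
\begin{verbatim}
    . . . . . 7 6 5 . . .            . . * * * o o o * . .
     . . . . . . . 4 . . .            . . . . * * * o * . .
      . . . . w w . 3 n n .            . . . . . . * o * . .
       . . . w W w . 2 N n .            . * * * * * * o * . .
        . 4 3 2 1 . . 1 n . .            * o o o o * * o * . *
         5 . . . P M Q . . . 5            o * * * o o o * * * o
          . . s 1 . . 1 2 3 4 .            * . * o * * o o o o *
           . s S 2 . e E e . . .            . . * o * * * * * * .
            . s s 3 . e e . . . .            . . * o * . . . . . .
             . . . 4 . . . . . . .            . . * o * * * . . . .
              . . . 5 6 7 . . . . .            . . * o o o * * * . .
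\end{verbatim}
\caption{Left: the tile. Each symbol is a circle, adjacent to the two symbols beside it, the two just above and the two just below. Right: the same tile, showing the corridor circles (\texttt{o}) and the wall circles that touch a corridor circle of this or a neighboring tile (\texttt{*}).}
\label{fig:tile}
\end{figure}

The numbered circles and $P$, $M$, $Q$ are \emph{corridor} circles, and are left uncolored. The path $P,M,Q$ is the \emph{hub}, and $P$ and $Q$ are its \emph{junctions}. The numbered circles form four \emph{arms}. The west and south arms start at $P$, and the east and north arms start at $Q$. The last circle of each arm is adjacent to the last circle of the facing arm of the next tile. There are no other adjacencies between corridor circles.

All other circles are \emph{walls}. Dots are colored $0$. Each arm inherits the label $\sigma$ of its side of the cell, and beside it lie five walls marked with the initial of that side. These form its \emph{valve}: the capital letter is colored $-\sigma$ and the four small letters are colored $\sigma$.

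The walls contain no bad triangle. Indeed, if walls colored $+$ and $-$ are adjacent, then one of them is the capital of a valve with $\sigma\neq0$, and all walls adjacent to that capital have color $\sigma$.

\subsection{Valves}

Suppose that all walls adjacent to some corridor circle are colored $0$. Its corridor neighbors are not adjacent to each other, so every pair at this circle contains a $0$. Hence, at such a circle,
\begin{equation}\label{eq:free}
\text{$0$ is safe, and a color $\tau\ne0$ is safe exactly when no neighbor has color $-\tau$.}
\end{equation}
This covers every corridor circle except circles 1, 2 and 3 of the arms with nonzero labels.

\begin{lemma}\label{lem:valve}
Let play run by safe moves along an uncolored arm labeled $\sigma$, in either direction. Each circle of the arm has a safe color when its turn comes, with one exception: if $\sigma\neq0$ and the arm's junction is colored $-\sigma$, then circle 1 is doomed. Moreover, if $\sigma\ne0$, no color other than $\sigma$ is safe at circle 1.
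\end{lemma}

\begin{proof}
By \eqref{eq:free}, we need only consider $\sigma\ne0$ and the first three circles. Write $J$ for the junction and $[k]$ for circle $k$. In all four arms, the neighbors in cyclic order are
\[
\begin{array}{lcccccc}
\text{around }[1]:\quad & J & 0 & \sigma & -\sigma & [2] & 0\\
\text{around }[2]: & [1] & -\sigma & \sigma & [3] & 0 & 0\\
\text{around }[3]: & [2] & \sigma & 0 & [4] & 0 & 0.
\end{array}
\]
The walls alone restrict $[1]$ to the color $\sigma$, and $[3]$ to the colors $0$ and $\sigma$.

When the turn of $[2]$ comes, exactly one of $[1]$ and $[3]$ is colored, and it forms the pair $\{0,\sigma\}$ with a wall. The pair $\{\sigma,-\sigma\}$ is also present and $\{0,-\sigma\}$ is not. So $[2]$ can and must be colored $\sigma$.

The color $0$ is safe at $[3]$. On the way in, every pair there contains a $0$, and on the way out, no neighbor has color $-\sigma$.

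Finally, since $[2]$ is uncolored or has color $\sigma$, the pair $\{0,-\sigma\}$ occurs at $[1]$ exactly when $J$ has color $-\sigma$.
\end{proof}

\subsection{A Legal State}

The corridors cut each tile into four quarters. They cut the set of all walls into congruent connected \emph{blocks}, each made of the four quarters that meet at a corner of the grid.

Given a maze that is tame in $R$, take an initial board large enough to hold, away from its boundary, all tiles in or touching $R$. Color every block that meets a tile of $R$. Then give color $+$ to circle 2 and to circle 1 of the east arm of the starting tile, and mark circle 1 as the last move. Call the player to move the hero. This is the \emph{state of the maze}. In it, every wall adjacent to a corridor circle of $R$ is colored.

\begin{lemma}\label{lem:legal}
The state of the maze is legal.
\end{lemma}

\begin{proof}
The walls contain no bad triangle, and the lists above, with $\sigma=+$, show that the last two moves create none. So we only need an order of coloring that obeys Rule~2.

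Call a wall a \emph{rim} circle if it touches a corridor circle, and an \emph{inner} circle otherwise. The right half of Figure~\ref{fig:tile} shows that the rim circles of each quarter can be traced by a path running alongside the corridor. The four paths of a block join end to end in a cycle.

To color a block, jump to its rim and go once around this cycle, choosing the starting point so as to finish beside an inner circle. Color that circle next. From now on every uncolored neighbor of the last move is an inner circle of this block. Move to such a neighbor when there is one, and otherwise jump to any remaining circle of the block. When the block is full, the last move has no uncolored neighbor, so we may jump again.

Color the blocks one at a time in this way. Then jump to circle 2 of the starting arm, and step to circle 1.
\end{proof}

\subsection{Following the Token}

\begin{lemma}\label{lem:follow}
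The player who wins the game on a tame maze also wins Sperner from the state of that maze.
\end{lemma}

\begin{proof}
Call this player the \emph{winner} and the other the \emph{loser}, and fix a winning strategy in the maze.

In each tile, assign $M$ and the odd-numbered circles to the owner of the cell, and assign $P$, $Q$ and the even-numbered circles to the other player. Every arm ends in an odd number, and neighboring cells have different owners. So adjacent corridor circles belong to different players. The marked last move belongs to the adversary. Hence, as long as nobody jumps, each circle is colored by the player to whom it is assigned. In the play below, every safely colored circle has an uncolored neighbor ahead of it, so nobody jumps.

We show that the winner can keep making safe moves while play follows the token under the fixed strategy. We may assume that the loser moves safely whenever possible. Suppose that play has just come into a new tile along an arm labeled $\sigma\ne0$, that circle 1 of this arm has color $\sigma$, and that the hub and the other arms are uncolored. This holds at the start.

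\emph{The winner plays $\sigma$ on every turn inside the hub.} Each move of the loser in the hub then follows a $\sigma$, so by \eqref{eq:free} it is not $-\sigma$. By \eqref{eq:free} again, the winner's moves are safe. The only choices of direction come just after a junction, so they fall to the owner.

\begin{itemize}
\item[a)] If the winner owns the cell, the winner steers to the arm prescribed by the maze strategy. Its label is $\sigma$ or $0$, and its junction is not colored $-\sigma$. By Lemma~\ref{lem:valve}, play runs out along this arm.

\item[b)] If the loser owns the cell, the winner gives color $\sigma$ to each junction that is reached. By Lemma~\ref{lem:valve}, an arm labeled $-\sigma$ at such a junction begins with a doomed circle. So the loser either loses in this tile, or sends play out along another arm labeled $\sigma$ or $0$. The latter is a legal move of the token.
\end{itemize}

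Play now runs inward along the facing arm of the next tile. By (T1), that tile is in $R$ and the arm has a label $\tau\ne0$. If the tile is new, Lemma~\ref{lem:valve} shows that circle 1 is reached and colored $\tau$, and we repeat the argument.

Otherwise the token has entered a cell twice. Since the maze strategy is winning, the loser owns this cell. By (T2), the cell is plain and was first crossed along the two arms labeled $-\tau$, so the present arm was unused. That crossing passed through both $P$ and $Q$, and by b) both were colored $-\tau$. By Lemma~\ref{lem:valve}, play reaches circle 2, whose only uncolored neighbor is the doomed circle 1. The loser must color it.

The maze game is finite and the winner never completes a bad triangle, so the loser eventually does.
\end{proof}

\section{Putting the Tiles Together}\label{sec:together}

We use the $PSPACE$-hardness of \texttt{TQBF} \cite{SM,Pap} in the following form: decide whether
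\[
f \;=\; \exists x_n\,\forall x_{n-1}\,\exists x_{n-2}\cdots\exists x_1\;(C_1\wedge\dots\wedge C_m)
\]
is true, where $n$ is odd and each $C_j$ is a disjunction of literals. Any quantifier prefix can be given this shape by adding unused variables. Note that the variables are numbered downward.

\begin{theorem}\label{thm:reduction}
From $f$ one can compute, in polynomial time, a legal state that the player to move wins if and only if $f$ is true.
\end{theorem}

\begin{proof}
Start the token in the cell $(4n+1,-n)$, which the adversary owns because $n$ is odd. All cells are plain except those in the table below; Figure~\ref{fig:sample} gives an example. A \emph{fork} is a plain cell whose listed sides are relabeled $0$, so the token may go straight or leave by a listed side. In a \emph{turn} or a \emph{dead end}, the listed sides are labeled $+$ and the others $-$.

\begin{center}
\begin{tabular}{llll}
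kind & cell & range & listed sides\\ \hline
fork & $v_i=(4i,-i)$ & $0\le i\le n$ & north, west\\
turn & $(4i,\,1-i)$ & $1\le i\le n$ & south, west\\
turn & $(4i-4,\,-i)$ & $1\le i\le n$ & east, north\\ \hline
fork & $(0,\,2j)$ & $1\le j\le m$ & east\\
dead end & $(-2,\,0)$ & & east\\
dead end & $(0,\,2m+2)$ & & south\\ \hline
turn & $(4n,\,2j)$ & $1\le j\le m$ & west, south\\
turn & $(4n,\,2j-1)$ & $1\le j\le m$ & north, west\\
fork & $(4i-1,\,2j)$ & $x_i\in C_j$ & south\\
fork & $(4i-2,\,2j-1)$ & $\overline{x_i}\in C_j$ & south
\end{tabular}
\end{center}

We follow all possible plays.

\emph{Setting the variables.} The token first moves to $v_n$. From $v_i$, with $i\ge1$, two routes lead to $v_{i-1}$. One runs west along row $-i$ and then steps north. The other steps north and then runs west along row $1-i$. The choice belongs to the hero exactly when $i$ is odd, that is, when $x_i$ is existential. Say that $x_i$ is set to true if the chosen route runs along an odd row, and to false otherwise.

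\emph{Choosing a clause.} The adversary owns $v_0$, the forks $(0,2j)$ and both dead ends. To avoid losing in a dead end, the adversary must go north from $v_0$ and turn east at some $(0,2j)$. This selects $C_j$.

\emph{Choosing a literal.} The token runs east along row $2j$ and comes back west along row $2j-1$. On the way it meets one fork for each literal of $C_j$, and the hero owns all of these. A hero who turns south at none of them loses, because the token then re-enters the hero's cell $(0,2j-1)$. Turning south selects a literal.

\emph{Testing the literal.} The token descends column $4i-1$ if the literal is $x_i$, and column $4i-2$ if it is $\overline{x_i}$. It has no further choices, since the forks in these columns only offer the direction south. The only visited cell below it lies on the route chosen for $x_i$, and the owner of that cell loses. In the odd column $4i-1$, the owner is the adversary exactly when the route's row is odd. In the even column $4i-2$, the owner is the adversary exactly when that row is even. In both cases the hero wins exactly when the selected literal is true.

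Thus, once the variables are set, the hero can force a win exactly when every clause has a true literal. The variables are set by the proper players in the proper order, so the hero wins the maze game if and only if $f$ is true.

In all these plays the token stays in $R=[-2,4n+1]\times[-n,2m+2]$ and never enters a fork through a listed side. It re-enters only plain cells, and only at right angles to its first visit. So the maze is tame in $R$. By Lemmas~\ref{lem:legal} and~\ref{lem:follow}, its state is legal and has the same winner. The state fits on a board of side $O(n+m)$ and can be written down in polynomial time from the table and Figure~\ref{fig:tile}.
\end{proof}

Theorem~\ref{thm:main} follows from Lemma~\ref{lem:member} and Theorem~\ref{thm:reduction}.

\subsection{A Sample Maze}

Figure~\ref{fig:sample} shows the maze for $\exists x_3\,\forall x_2\,\exists x_1\,[(x_3\vee\overline{x_2})\wedge(x_2\vee\overline{x_1})]$. The hero makes $x_3$ true by taking row $-3$, and makes $x_1$ false by taking row $0$. If the adversary selects the first clause, the hero turns south at $(11,2)$ and the adversary loses at $(11,-3)$. If the adversary selects the second, the hero turns south at $(2,3)$ and the adversary loses at $(2,0)$.

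\begin{figure}[ht]
\begin{verbatim}
          6   .  .  X  .  .  .  .  .  .  .  .  .  .  .  .  .
          5   .  .  ^  .  .  .  .  .  .  .  .  .  .  .  .  .
          4   .  .  A  >  >  >  >  >  >  H  >  >  >  >  v  .
          3   .  .  #  <  H  <  <  <  <  #  <  <  <  <  <  .
          2   .  .  A  >  #  >  >  >  >  #  >  >  >  H  v  .
          1   .  .  #  <  #  <  <  <  H  #  <  <  <  #  <  .
          0   X  <  A  <  #  <  <  .  v  v  .  .  .  v  .  .
         -1   .  .  ^  <  #  <  H  <  #  #  <  .  .  v  .  .
         -2   .  .  .  .  .  .  ^  <  #  #  A  <  <  #  <  .
         -3   .  .  .  .  .  .  .  .  .  .  ^  <  <  #  H  S

             -2 -1  0  1  2  3  4  5  6  7  8  9 10 11 12 13
\end{verbatim}
\caption{A maze, with one symbol per tile. \texttt{S} is the start, \texttt{H} and \texttt{A} are forks of the hero and the adversary, \texttt{X} is a dead end, and \texttt{\#} is a plain cell where two routes meet. Arrows show the direction in which the token leaves a cell.}
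\label{fig:sample}
\end{figure}

\section{Conclusion}

The hardness of Sperner already appears on one periodic network of corridors, with the formula recorded in the signs of the valves. The argument depends on the rule that each move is adjacent to the last whenever possible. It says nothing about the unrestricted game, in which any uncolored circle may be played, and whose complexity is left open in \cite{BT07} and \cite{YZ}.

\end{document}
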